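# Statistical Inference for the Genetic Correlation of Binary Traits with Unknown Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The genetic correlation of two diseases is defined on a latent scale. Existing methods either fix that scale through a logistic or probit link, or rely on a Gaussian approximation that fails at loci of large effect. This paper determines when the correlation can be learned from discrete genotypes with unknown monotone links. The genome consists of $p$ independent blocks of bounded size with unknown distributions. The effects may be dense and some may be large, provided a fixed fraction of the genetic variance comes from effects of size $O(n^{-\kappa})$. For $s$-smooth links and $p\asymp n\log^a n$, the minimax rate is $n^{-\min\{1/2,\ \kappa s,\ 1/(1+a)\}+o(1)}$. The parametric rate is attainable exactly when $p=O(n)$ and $\kappa s\ge1/2$, and confidence intervals of that length are constructed when $\kappa s>1/2$. Consistent estimation is possible exactly when $p\le n^{1+o(1)}$, whereas Gaussian genotypes would allow $p=o(n^2)$. A single major locus causes this loss. The optimal estimator calibrates each locus against a polygenic score.

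*KEY WORDS*: Case-control study; Confidence interval; Genetic correlation; Minimax rate; Single-index model.

## 1 Introduction

Genome-wide association studies are routinely used to estimate genetic correlations between diseases. For a binary trait the genetic effects are assumed to add up on an unobserved liability scale. The link between liability and risk is determined by the distribution of the non-genetic causes, about which little is known.

Guo et al. (2019) studied genetic relatedness in sparse linear models. For binary traits, Golan et al. (2014) and Weissbrod et al. (2018) assumed a probit link and random effects. Ma et al. (2022) assumed a logistic link and $k$-sparse fixed effects, and proposed debiased confidence intervals for $k\ll\sqrt n/\log p$, up to a logarithmic factor. Chen et al. (2024) removed sparsity for a known link, with Gaussian covariates or delocalized coefficients. A known link is a fragile assumption. For instance, a logistic model for the whole genome is generally not logistic when restricted to one chromosome.

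It is widely held that the link does not matter for the correlation (Lee et al., 2012; Bulik-Sullivan et al., 2015). For Gaussian genotypes with covariance $\Sigma$ this is true. The marginal effects are then proportional to $\Sigma\beta$ for every link (Brillinger, 1983; Li and Duan, 1989), so for known $\Sigma$ a moment estimator has error $n^{-1/2}+\sqrt p/n$. Related link-free results require elliptical covariates (Eftekhari et al., 2021) or uniformly small coefficients (Ai et al., 2014).

One locus of large effect, such as HLA in autoimmune disease, breaks this invariance. Let the genotypes be independent random signs and let both links be the logistic function $f$. Take the effect vectors $(1,u)$ and $(1,-u)$, where $u$ is a unit vector with equal entries. The genetic correlation is zero. Yet the correlation of the marginal effects tends to $(r^2-1)/(r^2+1)>0$, where
$$r=\frac{F(1)-F(-1)}{2F'(1)}>1,\qquad F(t)=Ef(t+Z),\quad Z\sim N(0,1).$$
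Classical single-index theory offers no repair, because it needs a continuous covariate even for identification (Manski, 1988).

This raises two questions. Is the genetic correlation determined by discrete genotype data when no link is assumed? If so, how many individuals are needed to estimate and test it? We study these questions in the model
$$P(y=1\mid X)=f(\beta^\top X),\qquad P(w=1\mid X)=g(\gamma^\top X),\tag{1.1}$$
with unknown nondecreasing $f$ and $g$. The scales of $\beta$ and $\gamma$ are arbitrary, and the target is
$$R=\frac{\beta^\top\Sigma\gamma}{\sqrt{\beta^\top\Sigma\beta\;\gamma^\top\Sigma\gamma}}.$$
For logistic links this is the parameter of Ma et al. (2022). We allow major loci together with a polygenic background, as in Morton and MacLean (1974), but all effects are fixed.

We show that the background can play the part of the missing continuous covariate, even when its coefficients cannot be estimated consistently. The cost grows exponentially in $p/n$ at first, and no consistent estimator exists once $p\ge n^{1+\epsilon}$. Similar barriers are known to arise from an unknown, unstructured covariance matrix (Kong and Valiant, 2018; Lu, 2026). The present barrier holds for independent genotypes with a known distribution.

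Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor within one block, and $\|\cdot\|$ is the Euclidean norm over the genome. We write $\|\cdot\|_q$ for an $L^q$ norm and put
$$\lambda=\sqrt{1+p/n}.$$
Constants $c,C>0$ depend only on fixed model and tuning constants. Statements hold for large $n$, "whp" means with probability tending to one, and stochastic orders are uniform over the parameter space.

## 2 Estimation of Genetic Correlation

### 2.1 Genotypes and Sampling Designs

The genotype vector is $X=(X_1,\dots,X_p)$. The blocks $X_j$ are independent in the population, with unknown distributions and covariance matrices $\Sigma_j$. We observe $n$ cases of each disease and $n$ controls from the general population, all independent. The prevalences need not be known. Cohort data, whether the two cohorts are separate or overlapping, yield such samples of proportional size after the individuals are split into three groups.

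The data are divided into a fixed number of independent *folds*. A fold for the trait $y$ consists of order $n$ pairs $(X,X')$ of a case and a control. We write $D=X-X'$ and $m=ED$.

### 2.2 Polygenic Calibration and the Proposed Estimator

The motivation is as follows. Let $F_j(\beta_j^\top x)$ be the risk for genotype $x$ at block $j$. Suppose that we could shift the rest of the liability by any amount. The two risks
$$F_j\{\beta_j^\top x-\theta^\top(x-x')/2\}\quad\text{and}\quad F_j\{\beta_j^\top x'+\theta^\top(x-x')/2\}$$
agree at $\theta=\beta_j$, whatever the link. Horowitz and Härdle (1996) measured discrete effects by such horizontal shifts, using an observed continuous covariate. Here the shift is produced by reweighting along a noisy polygenic score.

Fix an integer $J$, a large constant $C_0$ and a threshold $\tau=n^{-\kappa_0}$.

**Step 1: the polygenic score.** Let $\tilde m$ and $\tilde m'$ be the means of $D$ in two folds. Call block $j$ *selected* if $|\tilde m_j|\le\tau$. Put $v_j=\tilde m_j'$ on the selected blocks and $v_j=0$ elsewhere. We estimate the multiple of $\beta$ that satisfies $v^\top\Sigma\beta=1$.

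**Step 2: the weights.** Define $U_{j,l}$ by
$$\prod_{i\ne j}(1+t\,v_i^\top D_i)=\sum_{l\ge0}U_{j,l}\,t^l/l!.$$
Weighting by $U_{j,l}$ approximately differentiates $F_j$ $l$ times. To correct this approximation, let $\Lambda_i$ be the cumulant generating function of $X_i$. For a candidate effect vector $\theta$, put
$$L_j^\theta(t,z)=\sum_{i\ne j}\log\big[1+t\,v_i^\top\{\nabla\Lambda_i(z\theta_i)-\nabla\Lambda_i(0)\}\big]-tz\,v^\top\Sigma\theta.\tag{2.1}$$
Let $\hat L_j^\theta$ be the same series with each block distribution replaced by its empirical distribution among the controls of the current fold. For such a series $L$, define the upper triangular matrix $G=G(L)$ by
$$e^{tz+L(t,z)}=\sum_{k\ge l\ge0}G_{lk}\,t^lz^k/l!,$$
and set $W_{j,r}=\sum_{l=r}^{2J}(G^{-1})_{rl}U_{j,l}$. In particular $W_{j,0}=1$.

**Step 3: calibration.** On a new fold, let $\bar\psi_j(\theta_j;L)$ be the average of
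$$\psi_j(\theta_j;L)=D_j\sum_{r=0}^Jb_r\,(-\theta_j^\top D_j)^r\,W_{j,r},\qquad b_r=\frac{J!\,(2J-r)!}{(2J)!\,(J-r)!\,r!}.\tag{2.2}$$
Let $\hat m$ be the mean of $D$ in this fold. Start from $\theta^{(0)}=0$, and for $k=1,\dots,J$ compute
$$\theta_j^{(k)}\in\operatorname*{arg\,min}_{|x|\le C_0|\hat m_j|}\big|\bar\psi_j(x;\hat L_j^{\theta^{(k-1)}})\big|,\qquad j=1,\dots,p.\tag{2.3}$$
The output is $\hat\beta=\theta^{(J)}$. Each minimization has bounded dimension.

The $b_r$ are the coefficients of the Hermite–Obreshkov quadrature rule (Obreshkov, 1940). They give an error of order $2J+1$ from only $J$ derivatives, which is what makes the rate optimal.

Run Step 3 on two folds with the same $v$, and repeat the whole procedure for $\gamma$. Let $\hat\Sigma$ be block diagonal, with $\hat\Sigma_j$ the average of $D_jD_j^\top/2$ over a fold of control-control pairs. The proposed estimator is
$$\hat R=\frac{\hat\beta^{(1)\top}\hat\Sigma\hat\gamma^{(1)}}{\sqrt{\hat\beta^{(1)\top}\hat\Sigma\hat\beta^{(2)}\;\hat\gamma^{(1)\top}\hat\Sigma\hat\gamma^{(2)}}},\tag{2.4}$$
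truncated to $[-1,1]$ and set to zero when undefined.

## 3 Confidence Intervals and Statistical Tests

When $p\asymp n$, biases of order $1/n$ in the individual blocks can add up to the order of the standard error. We remove them by a half-sample jackknife and one Newton step.

Compute three copies $\hat\beta^{(1)},\hat\beta^{(2)},\hat\beta^{(3)}$ with the same $v$. Let $-\hat A_j$ be the Jacobian, at $\hat\beta_j^{(3)}$, of the last estimating function used for the third copy. For any function $H$ of $\theta$, write
$$\mathcal J[H]=2H\big(\tfrac12\hat\beta^{(1)}+\tfrac12\hat\beta^{(2)}\big)-\tfrac12H(\hat\beta^{(1)})-\tfrac12H(\hat\beta^{(2)}).$$
Put $\check L_j=\mathcal J[\hat L_j^\theta]$, using the controls of the first copy. On a fresh fold compute
$$\check\beta_j=\mathcal J\big[\theta_j+\hat A_j^{-1}\bar\psi_j(\theta_j;\check L_j)\big].$$

Five fresh folds give two copies of $\check\beta$, two of $\check\gamma$ and one of $\hat\Sigma$. Substituting them into (2.4) gives an estimate $\check R$. Repeat this last stage on $B\ge2$ disjoint sets of five folds, where $B$ is fixed. Let $\bar R$ and $\hat\sigma$ be the mean and sample standard deviation of the $B$ estimates, and define
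$$\mathrm{CI}_\alpha=\bar R\pm\big(t_{B-1,\alpha/2}\,\hat\sigma/\sqrt B+\epsilon_0/\sqrt n\big).\tag{3.1}$$
Here $t_{B-1,\alpha/2}$ is the upper Student quantile. The arbitrarily small constant $\epsilon_0>0$ guards against a vanishing asymptotic variance, a concern also treated by Cai and Guo (2020). We reject $H_0:R=R_0$ when $R_0\notin\mathrm{CI}_\alpha$.

## 4 Theoretical Properties

### 4.1 Rates of Convergence and Optimality

Fix an integer $d\ge1$, a smoothness $s\ge1$, an exponent $\kappa\in(0,1/2)$ and a sufficiently large $M$. Put $\delta=n^{-\kappa}$ and normalize $\beta^\top\Sigma\beta=1$.

**(A1)** The blocks are independent and have dimension at most $d$. They satisfy $|X_j-EX_j|\le M$ and $\Sigma_j\succeq M^{-1}I$.

**(A2)** The link $f:\mathbb R\to[0,1]$ is nondecreasing, its Hölder norm of order $s$ is at most $M$, and $\mathrm{Cov}(y,\beta^\top X)\ge1/M$.

**(A3)** $\sum_{j:\,|\beta_j|\le M\delta}|\beta_j|^2\ge1/M$.

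The same conditions are imposed on $(g,\gamma)$. Condition (A3) asks that some fraction of the variance be spread over at least order $n^{2\kappa}$ blocks, whose locations are unknown. All other effects are unrestricted.

Let $\mathfrak R(n,p)$ be the infimum of those $r$ for which some estimator satisfies $P(|\hat R-R|>r)\le1/4$ throughout this class.

**Theorem 1 (Rate of Convergence).** *Suppose (A1)–(A3) hold, $0<\kappa_0<\kappa/2$, $p\le n^{1+\kappa_0/100}$, and $C_0$ is sufficiently large. There are constants $C$ and $J_0$ such that, for $J_0\le J\le\log n$,*
$$|\hat R-R|=O_P(\mathcal E_J),\qquad \mathcal E_J=\lambda\delta^s+\frac{C^J}{J!}+\frac{\lambda^3}{\sqrt n}\sum_{r=0}^J\frac{(C\lambda)^r}{\sqrt{r!}}.$$
*If the Hölder condition is dropped, so that the links are merely monotone, the bound holds with $s=1/2$.*

The first term reflects the discreteness of the genotypes. The other two are the bias and the noise of the calibration. Both obstacles are intrinsic, even for testing whether the traits are genetically correlated at all.

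**Theorem 2 (Minimax Lower Bound).** *Let $q\in\{2,3\}$ and $p\ge5\delta^{-2}$. Suppose the genotypes are known to be i.i.d. $\mathrm{Binomial}(q-1,1/2)$. Over (A2)–(A3), every test of $R=0$ against $|R|\ge r$ has worst-case error probabilities summing to at least $3/4$ in each of the following cases:*

1. *$r=c\,(n^{-1/2}+\delta^s/\sqrt{\log n})$;*
2. *$n\le p\le n^{3/2}$, $1\le J\le\min(\lambda^2,\log n)$, and*
$$r=c^J\min\Big\{(J!)^{-q/2},\ \frac{\lambda^J}{\sqrt{n\,J!}}\Big\}.$$

*In each case $\mathfrak R(n,p)\ge r/2$. The same bounds hold for two independent cohorts of size $n$.*

**Corollary 1 (Minimax Rates).** *Let $p\ge5\delta^{-2}$.*

1. *$\mathfrak R(n,p)\asymp n^{-1/2}$ if and only if $p=O(n)$ and $\kappa s\ge1/2$.*
2. *If $\kappa s\ge1/2$ and $n\le p\le n\log n/\log\log n$, then*
$$n^{-1/2}e^{cp/n}\lesssim\mathfrak R(n,p)\lesssim n^{-1/2}e^{Cp/n}.$$
3. *If $p\asymp n\log^an$ with $a\ge0$, then*
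$$\mathfrak R(n,p)=n^{-\min\{1/2,\ \kappa s,\ 1/(1+a)\}+o(1)}.$$
4. *$\mathfrak R(n,p)\to0$ if and only if $\limsup\log p/\log n\le1$. This remains true without the Hölder condition.*

Taking $q=3$ shows that parts 1, 2 and 4 also hold when only Hardy–Weinberg SNPs are allowed. The exponent $1/(1+a)$ is attained at two-valued genotypes, such as carrier status.

Part 4 has a practical reading. When $p\ge n^{1+\epsilon}$, a model with $R=0$ can be indistinguishable from one with a slightly different link and $R$ bounded away from zero. A method that separates the two does so through its assumed link.

### 4.2 Theoretical Properties of Inference Procedures

**Theorem 3 (Confidence Intervals).** *Suppose (A1)–(A3) hold, $p=O(n)$ and $\kappa s>1/2$. Take $J=\lfloor\log n\rfloor$, with $\kappa_0$ and $C_0$ as in Theorem 1. Then, uniformly over the class, $P(R\in\mathrm{CI}_\alpha)\ge1-\alpha-o(1)$, and the length of $\mathrm{CI}_\alpha$ is $O_P(n^{-1/2})$.*

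The associated test therefore has asymptotic level $\alpha$. Its power tends to one when $\sqrt n\,|R-R_0|\to\infty$.

Model (1.1) is preserved when blocks are discarded, because this only changes the links. The results therefore apply to a chromosome-specific correlation whenever that chromosome satisfies (A2) and (A3). The same fact allows much larger $p$ under sparsity.

**Corollary 2 (Sparse Effects).** *Suppose (A1)–(A3) hold, $p\ge n$, and each trait has at most $k=o(n/\log p)$ causal blocks. After a marginal screening step,*
$$|\hat R-R|=O_P(n^{-1/2}+\delta^s+k\log p/n).$$
*If $\kappa s>1/2$ and $k=o(\sqrt n/\log p)$, the conclusions of Theorem 3 hold.*

Thus, for block-independent genotypes and $\kappa s\ge1/2$, the sparse rate of Ma et al. (2022) does not require a logistic link.

## 5 Discussion

Polygenicity is usually treated as an obstacle to inference. Here it is the condition that lets the data determine the genetic correlation without an assumed liability scale.

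The results have several limits. Condition (A1) restricts linkage disequilibrium to blocks of bounded size, and is stronger than the design condition of Ma et al. (2022). For $p=O(n)$ and $\kappa s<1/2$, the upper and lower bounds differ by $\sqrt{\log n}$. If only Hardy–Weinberg SNPs are allowed and $a>1$, the theorems place the counterpart of the exponent $1/(1+a)$ between $1/(1+a)$ and $3/(4+2a)$. Finally, the procedure uses extensive sample splitting, its constants have not been optimized, and no numerical study is reported.

---

# Supplement

We use two forms of hypercontractivity for a function $h$ of independent random signs (O'Donnell, 2014, Chapter 9). If $h$ has degree $l$, then $\|h\|_8\le7^{l/2}\|h\|_2$. For any $h$ and $0\le\vartheta\le1$, the Fourier coefficients satisfy
$$\sum_A\vartheta^{|A|}\hat h(A)^2\le\|h\|_{1+\vartheta}^2.$$

## S1 Proofs of Upper Bound Results

The procedure is translation invariant, so assume $EX=0$. Write $S_j=\beta_j^\top X_j$, $S=\sum_jS_j$ and $S_{-A}=\sum_{j\notin A}S_j$.

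Let $E_0$ denote expectation when $X$ and $X'$ are independent population draws. A case-control pair has density $\phi(S)=f(S)/P(y=1)$ relative to this law. Condition (A2) gives $P(y=1)\ge M^{-2}$, so $\phi\le M^2$. In particular $\mathrm{Cov}(D)\preceq CI$.

### S1.1 Proof of Theorem 1

We first state five lemmas, which are proved in Section S3.

**Lemma 1.** *There is a decomposition $\phi=\phi_0+\phi_1$ with the following properties, where $F_j(x)=E_0\phi_0(x+S_{-j})$.*

(a) *$E_0\phi_1(S)^2\le C\delta^{2s}$.*

(b) *$\phi_0'(x)=\int e^{\mathrm i\omega x}\nu(\omega)\,d\omega$ with $|\nu|\le C$. On the compact support of $\nu$, $|E_0e^{\mathrm i\omega S_{-A}}|\le e^{-c\omega^2}$ whenever $|A|\le3\log n$.*

(c) *$|F_j^{(r)}|\le C^r\sqrt{r!}$ for $r\ge1$. For every fixed $T$, $F_j'\ge c_T>0$ on $[-T,T]$.*

(d) *The vectors $m_j^0=E_0\{X_jF_j(S_j)\}$ satisfy $\|m-m^0\|\le C\delta^s$, $|m_j^0|\asymp|\beta_j|$ and $m_j^0=F_j'(0)\Sigma_j\beta_j+O(|\beta_j|^2)$.*

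For $1\le r\le J$ and $r\le l\le2J$, define
$$T_{jrl}=E_0\{D_j^{\otimes(r+1)}U_{j,l}\,\phi(S)\},$$
with $v$ held fixed. Let $T^1_{jrl}$ be the same tensor with $\phi_1$ in place of $\phi$.

**Lemma 2.** *The following hold whp.*

- *Each fold mean $\bar D$ satisfies $\max_j|\bar D_j-m_j|\le C\sqrt{\log n/n}$ and $\|\bar D\|\le C\lambda$.*
- *$v^\top\Sigma\beta\asymp1$.*
- *Every selected block satisfies $|v_j|+|m_j|+|\beta_j|\le C\tau$.*

*Moreover, averaging over $v$, we have $E|T^1_{jrl}|^2\le C^l\,l!\,\delta^{2s}$.*

From now on we condition on a score $v$ with the listed properties. We rescale $\beta$ and the link so that $v^\top\Sigma\beta=1$. This changes only constants and leaves $R$ unchanged. Put
$$\Phi_j(x)=-\sum_{r=1}^Jb_r\,E_0\{D_j(-x^\top D_j)^rF_j^{(r)}(S_j)\},\qquad A_j=\nabla\Phi_j(\beta_j).$$

**Lemma 3.** *We have $|m_j^0-\Phi_j(\beta_j)|\le|\beta_j|\,C^J/J!$. On any fixed ball, for $J\ge J_0$, we have $\nabla\Phi_j\succeq cI$, and the first three derivatives of $\Phi_j$ are bounded.*

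Let $\varrho=\tau^{-1/10}$ and $L_j=L_j^\beta$. Define
$$\|L\|_*=\sup_{1\le x\le\varrho}\ x^{-3}\sup_{|t|,|z|\le x}|L(t,z)|,$$
where $t$ and $z$ are complex. The assumption on $p$ gives $\lambda\le2\tau^{-1/200}$.

**Lemma 4.** *Suppose $L$ contains only monomials $t^az^b$ with $1\le a\le b$, and $\|L\|_*\le C\tau\lambda^2$. Then $|(G^{-1})_{rl}|\le2\varrho^{r-l}$ for $r\le l\le2J$. For $1\le r\le J$,*
$$\sup_x\big|E_0\{W_{j,r}\,\phi_0(x+S_{-j})\}-F_j^{(r)}(x)\big|\le C^r\sqrt{r!}\,\|L-L_j\|_*+\varrho^{-J/2}.$$

Call $\theta$ *admissible* if $\|\theta\|\le C\lambda$ and $|\theta_i|\le C\tau$ on the selected blocks. By Lemma 2, $\beta$ and all the iterates (2.3) are admissible whp. Put
$$\pi(\theta)=\tfrac12\sum_iE_0\{(v_i^\top X_i)(\theta_i^\top X_i)^2\},\qquad N(\theta)=\sum_i|v_i|\,(|\theta_i|+|\beta_i|)\,|\theta_i-\beta_i|.$$
Then $|\pi(\theta)-\pi(\beta)|\le CN(\theta)$.

**Lemma 5.** *Whp, for all $j$ and all admissible $\theta$, we have $\|L_j\|_*+\|\hat L_j^\theta\|_*\le C\tau\lambda^2$ and*
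$$\big\|\hat L_j^\theta-L_j-\{\pi(\theta)-\pi(\beta)\}tz^2\big\|_*\le C\tau\Big\{\varrho N(\theta)+|\theta_j-\beta_j|+\lambda^2\sqrt{\log n/n}\Big\}.$$

**Step 1: the estimating function.** Under $E_0$ the variables $v_i^\top D_i$ are independent and symmetric, and their sum of squares is at most $C\lambda^2$. Conditioning on their absolute values and applying hypercontractivity gives
$$\|U_{j,l}\|_8\le(C\lambda)^l\sqrt{l!}.\tag{S1.1}$$
Since $\phi$ is bounded, this also holds for case-control pairs.

Let $\hat T_{jrl}$ be the fold average of $D_j^{\otimes(r+1)}U_{j,l}$, and put
$$\eta_j=\sum_{r=1}^J\frac{C^r}{r!}\sum_{l=r}^{2J}\varrho^{r-l}\,|\hat T_{jrl}-T_{jrl}|.$$
Define $\eta_j'$ in the same way from $|T^1_{jrl}|$. Because $\lambda\sqrt J=o(\varrho)$, the bounds on the terms of each inner sum decrease geometrically in $l$. The Marcinkiewicz–Zygmund inequality with (S1.1), and Lemma 2, give
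$$\|\eta_j\|_8\le\frac C{\sqrt n}\sum_{r=1}^J\frac{(C\lambda)^r}{\sqrt{r!}},\qquad E\eta_j'^2\le C\delta^{2s}.\tag{S1.2}$$
The second expectation is over $v$.

By (2.2),
$$\bar\psi_j(x;L)=\hat m_j+\sum_{r=1}^Jb_r\sum_{l=r}^{2J}(G^{-1})_{rl}\,\hat T_{jrl}[(-x)^{\otimes r}].$$
Split $\hat T=(\hat T-T)+T^1+(T-T^1)$, apply Lemma 4 to the last part, and use $b_r\le1/r!$. Simultaneously for all bounded $x$ and all $L$ as in Lemma 4,
$$\big|\bar\psi_j(x;L)-\hat m_j+\Phi_j(x)\big|\le C|x|\,\big(\eta_j+\eta_j'+\|L-L_j\|_*+\varrho^{-J/2}\big).\tag{S1.3}$$
The Jacobian of this difference obeys the same bound without the factor $|x|$.

**Step 2: one round of calibration.** Put $\xi=\hat m-m$ and $\zeta_j=A_j^{-1}\xi_j$. By Lemmas 1–3, whp
$$\max_j|\hat m_j-\Phi_j(\beta_j)|\le o(1)+C^J/J!.$$
For $J\ge J_0$, strong monotonicity therefore gives a solution $\beta_j^\dagger$ of $\Phi_j(x)=\hat m_j$ within distance one of $\beta_j$. Taylor's formula gives
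$$|\beta_j^\dagger-\beta_j-\zeta_j|\le C\big(|\xi_j|^2+|m_j-m_j^0|+|\beta_j|C^J/J!\big).\tag{S1.4}$$
Since $\Phi_j(0)=0$, we also have $|\beta_j^\dagger|\le C_0|\hat m_j|$ when $C_0$ is large. So $\beta_j^\dagger$ is feasible in (2.3).

Let $\Delta_k=\max_j\|\hat L_j^{\theta^{(k-1)}}-L_j\|_*$. Apply (S1.3) at $\theta_j^{(k)}$ and at $\beta_j^\dagger$, and use the minimizing property. This yields
$$c\,|\theta_j^{(k)}-\beta_j^\dagger|\le|\Phi_j(\theta_j^{(k)})-\hat m_j|\le C|\hat m_j|\,(\eta_j+\eta_j'+\Delta_k+\varrho^{-J/2}).$$

We now sum squares over $j$, using (S1.2), (S1.4) and the bounds
$$\sum_j(E|\hat m_j|^4)^{1/2}\le C\lambda^2,\qquad \sum_jE|\xi_j|^4\le Cp/n^2.$$
The $\eta_j$ terms are handled by the Cauchy–Schwarz inequality, and $\eta_j'$ is independent of $\hat m$. It follows that
$$\theta^{(k)}=\beta+\zeta+e_k,\qquad\|e_k\|\le E^*+C\lambda\Delta_k,\tag{S1.5}$$
where $E^*=O_P(\mathcal E_J)$ does not depend on $k$. Here we used $\lambda\varrho^{-J/2}\le1/J!$, which holds because $J\le\log n$.

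**Step 3: iteration.** We have
$$E\sum_i|v_i|\,(|\hat m_i|+|\beta_i|)\,|\xi_i|\le C\|v\|\,(n^{-1/2}+\sqrt p/n).$$
Therefore
$$N(\theta^{(k)})\le O_P(\lambda^2n^{-1/2})+C\tau\lambda\|e_k\|.\tag{S1.6}$$
Lemma 5 gives a bound of the same form for $\Delta_{k+1}$, with an $O_P$ term free of $k$. It also gives $\Delta_1\le C\tau\lambda^2$.

Together with (S1.5), this is a recursion with contraction factor $C\tau\lambda^2\le\tau^{1/2}$. Since $\tau^{J/2}\le1/J!$, we conclude that
$$\hat\beta=\beta+\zeta+e,\qquad\|e\|+\Delta_J=O_P(\mathcal E_J),\qquad E\zeta=0,\quad\mathrm{Cov}(\zeta)\preceq Cn^{-1}I.\tag{S1.7}$$

**Step 4: the correlation.** Each of the three forms in (2.4) pairs two independent estimates satisfying (S1.7). The matrix $\hat\Sigma$ is independent of both, and has bounded operator norm. The resulting error terms are as follows.

- Pairing $\zeta$ with an independent vector $u$ gives $O_P(\|u\|/\sqrt n)$.
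- Pairing two independent copies of $\zeta$ gives $O_P(\sqrt p/n)$.
- Replacing $\Sigma$ by $\hat\Sigma$ between the true vectors costs $O_P(n^{-1/2})$.
- The remaining terms are $O_P(\mathcal E_J+\mathcal E_J^2)$.

The true variances are bounded away from zero and $|\hat R-R|\le2$. The theorem follows. $\square$

### S1.2 Proof of Theorem 3

Now $\lambda=O(1)$, $\mathcal E_J=O(n^{-1/2})$ and $\delta^s+C^J/J!+\varrho^{-J/2}=o(n^{-1/2})$. The Cauchy–Schwarz inequality, (S1.1) and Lemma 1(a) give the pointwise bound $\max_j\eta_j'\le C\delta^s$. The Jacobian form of (S1.3), the eighth moments in (S1.2), and (S1.7) give
$$\max_j|\hat A_j-A_j|=O_P(n^{-3/8}).\tag{S1.8}$$

**Step 1: the jackknife.** Let $H(\theta)=\sum_jH_j(\theta_j)$ be independent of the first two copies. Suppose that the second and third derivatives of $H_j$ are bounded by $h_j$ on a ball containing $\beta_j$ and its estimates, where $\sum_jh_j^2\le C$. We claim that
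$$\mathcal J[H]-H(\beta)=O_P\big(\|\nabla H(\beta)\|\,n^{-1/2}+n^{-1}\log^2n\big).\tag{S1.9}$$

Expand $H$ at $\beta$ and use (S1.7). The linear term has the stated order. The quadratic terms combine to
$$\tfrac12\sum_j\nabla^2H_j(\beta_j)\big[\zeta_j^{(1)}+e_j^{(1)},\ \zeta_j^{(2)}+e_j^{(2)}\big].$$
The part bilinear in $\zeta^{(1)}$ and $\zeta^{(2)}$ is centered, with variance $O(n^{-2})$. The other parts are $O_P(n^{-1}\sqrt{\log n})$, because $\max_j|\zeta_j|\le C\sqrt{\log n/n}$ whp. The cubic remainder is $O_P\{\sqrt p\,(\log n/n)^{3/2}\}$. This proves (S1.9).

**Step 2: the conditional bias.** Apply (S1.9) to $\pi$, for which $h_j=C|v_j|$ and $\|\nabla\pi(\beta)\|\le C\tau$. With Lemma 5 and (S1.6), this gives
$$\max_j\|\check L_j-L_j\|_*=o_P(n^{-1/2}).$$

Let $\mathcal F$ be generated by all the folds used before the last stage, and put $\mathfrak b=E(\check\beta\mid\mathcal F)-\beta$. The conditional mean of $\bar\psi_j$ satisfies (S1.3) with $\hat m_j=m_j$ and $\eta_j=0$. Hence, up to a vector of norm $o_P(n^{-1/2})$,
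$$\mathfrak b_j=\mathcal J\big[\theta_j-\beta_j-\hat A_j^{-1}\{\Phi_j(\theta_j)-\Phi_j(\beta_j)\}\big].$$
Taylor's formula and (S1.8) give $\|\mathfrak b\|=O_P(n^{-3/8})$.

For a fixed vector $u$ of bounded norm, apply (S1.9) to the inner product of $u$ with the last display. Here $h_j=C|u_j|$, and the gradient has norm $O_P(n^{-3/8})$. Thus $u^\top\mathfrak b=o_P(n^{-1/2})$. The conditional biases of the two traits therefore contribute $o_P(n^{-1/2})$ to each form in (2.4).

**Step 3: normality.** Given $\mathcal F$, the vector $\check\beta-\beta-\mathfrak b$ is an average of i.i.d. centered vectors $Y$. Each $Y_j$ is the sum of $\hat A_j^{-1}(D_j-m_j)$ and a remainder. By (S1.1) and Lemma 4, this remainder has $L^4$ norm at most $C(|\hat\beta_j^{(1)}|+|\hat\beta_j^{(2)}|)$.

Minkowski's inequality then gives, whp, $\|u^\top Y\|_4\le C\|u\|$ for all $u$. For any symmetric $Q$ of bounded operator norm, the fold average $\bar Y$ consequently satisfies
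$$\mathrm{Var}(\bar Y^\top Q\bar Y\mid\mathcal F)\le C(p^2/n^3+p/n^2)\to0.\tag{S1.10}$$

The operator norm of $\hat\Sigma-\Sigma$ is $o_P(1)$. By the delta method, $\check R-R$ is therefore the sum of three kinds of term:

- linear forms in the five independent centered fold averages;
- three bilinear forms, of bounded operator norm, in pairs of the averages $\bar Y$;
- a remainder that is $o_P(n^{-1/2})$.

Reveal the five folds one at a time. Given the earlier folds, each contributes an average of i.i.d. centered variables with fourth moment $O_P(1)$. The variance of a summand is a quadratic polynomial in the earlier averages. By (S1.10) and the covariance bound for $Y$, it is within $o_P(1)$ of its mean given $\mathcal F$.

Apply Lyapunov's theorem successively to the five conditional characteristic functions. Given $\mathcal F$, the variable $\sqrt n(\check R-R)$ is then asymptotically $N(0,\sigma_n^2)$, where $\sigma_n$ is $\mathcal F$-measurable and bounded whp.

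The $B$ estimates are conditionally i.i.d. Along subsequences on which $\sigma_n$ converges, their limit is a normal sample. Student's interval has coverage $1-\alpha$ if the limiting variance is positive, and the term $\epsilon_0$ gives coverage one if it is zero. The bound on the length follows from tightness. $\square$

### S1.3 Proof of Corollary 2

Use one extra fold for each trait. Retain block $j$ if either mean of $D_j$ has norm above $C\sqrt{\log p/n}$. A non-causal block has $m_j=0$, so Hoeffding's inequality shows that whp at most $2k$ blocks are retained.

Lemma 1 holds for every $p$. By its part (d), the discarded coefficients of each trait have squared norm at most $C(k\log p/n+\delta^{2s})$. Discarding them changes $R$ by at most the same order.

If $S^{\rm out}$ is the discarded part of the liability, the retained blocks satisfy (1.1) with link $x\mapsto Ef(x+S^{\rm out})$. Since $\mathrm{Var}(S^{\rm out})=o(1)$, conditions (A1)–(A3) hold with $2M$ in place of $M$. Apply Theorems 1 and 3 to the retained blocks, with $J=\lfloor\log n\rfloor$. $\square$

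## S2 Proofs of Lower Bound Results

### S2.1 Proof of Theorem 2

All links below take values in $[1/5,4/5]$. Two cohorts of size $Cn$ then contain the case-control samples whp. So it suffices to treat cohorts, and the factor $C$ affects only constants.

In each case we construct a null and an alternative whose data distributions are within total variation distance $1/5$. Put
$$f_0(x)=\frac14+\frac{1}{2(1+e^{-x})}.$$
The second trait always has link $f_0$. All indices have variance of order one, so their normalization is absorbed in $M$.

**Part I: the parametric rate and the lattice term.** Let $k=2\lceil\delta^{-2}\rceil$ and $h=k^{-1/2}$, and put
$$S=h\sum_{j\le k}(X_j-EX_j),\qquad T=h\sum_{k<j\le2k}(X_j-EX_j).$$
Then $S\in h\mathbb Z$.

First give the second trait the index $T$. The risks $f_0(S)$ and $f_0(S+cn^{-1/2}T)$ for the first trait give total Kullback–Leibler divergence $O(c^2)$. This proves the bound $cn^{-1/2}$.

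Next let $\chi$ be smooth and 1-periodic, with $\chi(x)=x$ for $|x|\le1/4$. Put $\varsigma=ch^{s-1}$ and
$$f_1(x)=f_0\{x-\varsigma h\,\chi(x/h)\}.$$
For small $c$ this link is increasing and satisfies (A2), because $h^s\chi(\cdot/h)$ has bounded Hölder norm of order $s$.

Let $\eta_1=h/(C\sqrt{\log n})$ and $\eta_0=(1-\varsigma)\eta_1$. Then
$$f_1(S+\eta_1T)=f_0(S+\eta_0T)\qquad\text{whenever }|\eta_1T|\le h/4.$$
By Hoeffding's inequality this holds for all individuals whp, so the total variation distance tends to zero. Give the second trait the index $T-\eta_0S$. The two correlations are then zero and of order $\eta_1-\eta_0\asymp\delta^s/\sqrt{\log n}$.

**Part II: one major locus.** We match moments along a hidden direction, as in Diakonikolas et al. (2017). The polygenic background is detectable under both hypotheses, so neither is close to a pure noise model. The following lemma compares the two mixtures directly. Its pigeonhole step resembles the pinning argument of Montanari (2008).

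**Lemma 6.** *Let all variables take finitely many values. Given $u$, let $V,O_1,O_2,\dots$ be independent. Suppose the $O_i$ have a common positive mass function $p_t(\cdot\mid u)$, smooth in $t$, and the law of $(u,V)$ is free of $t$. Put*
$$\sigma_i=\partial_t\log p_t(O_i\mid u),\qquad w_k=E\big[\{E(\sigma_1\mid V,O_1,\dots,O_k)\}^2\big].$$
*Then the Fisher information about $t$ in $(V,O_1,\dots,O_n)$ is at most $6n\,w_{2n}$.*

*Step 1: the two hypotheses.* Standardize the genotypes, and let $\mathcal X$ be the set of $q$ values of $X_1$. Put $p'=p-1$, and draw $u$ uniformly from $\{\pm1/\sqrt{p'}\}^{p'}$. Under both hypotheses $\gamma=(1,-u)$.

- Under the null, $\beta=(1,u)$ and the link is $f_0$. Thus $R=0$.
- Under the alternative, $\beta=(b,u)$ with $b=1+\epsilon$, and the link is a function $f_1$ constructed below. Thus $R\asymp\epsilon$.

Condition (A3) holds because $p\ge n$ and $\kappa<1/2$.

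Let $Z\sim N(0,1)$ and $F_0(t)=Ef_0(t+Z)$, which is an entire function. For $x\in\mathcal X$, put
$$g_x(t)=e^{t^2/4}\{F_0(t-\epsilon x)-F_0(t)\}.$$
Let $P$ be the polynomial of degree less than $qJ$ whose derivatives of orders $0,\dots,J-1$ at $bx$ equal those of $g_x$, for every $x\in\mathcal X$. With $\Omega(z)=\prod_x(z-bx)^J$, Hermite's formula gives
$$P(t)=\frac1{2\pi\mathrm i}\sum_{x\in\mathcal X}\oint_{|z-bx|=1/2}\frac{\Omega(z)-\Omega(t)}{(z-t)\,\Omega(z)}\,g_x(z)\,dz.$$
On these circles $|g_x|\le C\epsilon$. Hence the coefficients $P_k$ of $P$ are bounded by $C^J\epsilon$.

Define
$$\chi_k(t)=\partial_\vartheta^k\big[\sqrt2\,e^{\vartheta^2-(t-2\vartheta)^2/2}\big]_{\vartheta=0}.$$
A Gaussian integral shows that $E\chi_k(t+Z)=t^ke^{-t^2/4}$. Cauchy's estimate on $|\vartheta|=\sqrt{k+1}$ shows that $\chi_k$ and any fixed number of its derivatives are bounded by $C^{k+1}\sqrt{k!}\,e^{-t^2/5}$. Set
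$$f_1=f_0+\sum_{k<qJ}P_k\chi_k,\qquad \mathfrak a=C^J(J!)^{q/2}\epsilon.$$
Then $f_1-f_0$ and its first $\lceil s\rceil+4$ derivatives are bounded by $\mathfrak a\,e^{-t^2/5}$. If $\mathfrak a$ is a small constant, then $f_1'\ge f_0'/2$ and (A2) holds.

*Step 2: Hermite coefficients.* Put $\Delta(x,z)=f_1(bx+z)-f_0(x+z)$. The function $t\mapsto E\Delta(x,t+Z)$ is entire. It has a zero of order at least $J$ at the origin, and it is bounded by $C^J\epsilon$ on the unit disc.

Its $r$th derivative at zero is $\sqrt{r!}\,\Delta_r(x)$, where $\Delta_r(x)$ is the $r$th orthonormal Hermite coefficient of $\Delta(x,\cdot)$. Therefore
$$\Delta_r=0\ \ (r<J),\qquad\Delta_r^2\le C^J\epsilon^2\,r!,\qquad\sum_r\Delta_r^2\le C\mathfrak a^2.\tag{S2.1}$$

*Step 3: the information in one observation.* Interpolate linearly between the two conditional laws of $O_i=(X^{(i)},y_i)$, with parameter $t\in[0,1]$. Let $V$ be the second cohort. Write $\langle\cdot\rangle$ for the average over independent posterior draws $u,u'$ given $V,O_2,\dots,O_{2n}$.

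All label probabilities are at least $1/5$, so Bayes' formula gives
$$w_{2n}\le10\,E\big\langle E_X\{\Delta(X_1,u^\top X_{-1})\,\Delta(X_1,u'^\top X_{-1})\}\big\rangle.$$
The genotypes match three Gaussian moments. Lindeberg's replacement of $X_{-1}$ by a Gaussian vector therefore costs at most $C\mathfrak a^2/p$. With $\rho=u^\top u'$, Mehler's formula gives
$$w_{2n}\le10\,E\Big\langle\sum_{r\ge J}E\{\Delta_r(X_1)^2\}\,\rho^r\Big\rangle+C\mathfrak a^2/p.\tag{S2.2}$$

*Step 4: moments of the overlap.* The posterior density $h$ of the signs of $u$, relative to the uniform law, is at most $e^{Cn}$. Hence $\|h\|_{1+\vartheta}^2\le e^{Cn\vartheta}$. Hypercontractivity with $\vartheta=k/n$ yields
$$k!\sum_{|A|=k}\hat h(A)^2\le(Cn)^k.$$

Expand $\rho^r$, and group the index tuples by the set $A$ of indices that occur an odd number of times. A set of size $k$ arises from at most $\binom rk\,k!\,(rp')^{(r-k)/2}$ tuples. Each contributes $\hat h(A)^2/p'^r$ to $\langle\rho^r\rangle$. For $r\le4\log n$ and $n\le p\le n^{3/2}$, it follows that
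$$0\le\langle\rho^r\rangle\le\big(Cn/p'+\sqrt{r/p'}\big)^r\le(C/\lambda^2)^r.\tag{S2.3}$$

*Step 5: conclusion.* Let $K$ be the even number among $qJ$ and $qJ+1$. By (S2.1), the terms with $r\ge K$ in (S2.2) total at most $C\mathfrak a^2\rho^K\le C^J\epsilon^2K!\,\rho^K$. Since $K\le4J\le4\lambda^2$, we obtain
$$n\,w_{2n}\le nC^J\epsilon^2\sum_{r=J}^Kr!\,(C/\lambda^2)^r+C\mathfrak a^2\le C^J\epsilon^2\big\{n\,J!\,\lambda^{-2J}+(J!)^q\big\}.$$

Take $\epsilon=c^J\min\{(J!)^{-q/2},\lambda^J/\sqrt{nJ!}\}$ with $c$ small. By Lemma 6, the Fisher information $I(t)$ is then uniformly small. The total variation distance between the two hypotheses is at most $\frac12\int_0^1\sqrt{I(t)}\,dt\le1/5$. $\square$

### S2.2 Proof of Corollary 1

The quantity $\mathfrak R(n,p)$ is nondecreasing in $p$, because null blocks can be simulated. Also $\sum_rx^r/\sqrt{r!}\le\sqrt2\,e^{x^2}$. Theorem 1 with $J=\lfloor\log n\rfloor$ therefore gives the upper bounds in parts 1 and 2, and in part 3 for $a<1$.

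For necessity in part 1, use case 1 of Theorem 2, and case 2 with $J=1$.

For the lower bound in part 2, take $J=\lceil c'\lambda^2\rceil$ with $c'$ small. If $c'\lambda^2\ge1$, then
$$c^J\lambda^J/\sqrt{J!}\ge e^J\qquad\text{and}\qquad c^J(J!)^{-3/2}\ge n^{-1/4}\ge e^Jn^{-1/2}.$$
Otherwise $\lambda$ is bounded and case 1 suffices.

For part 3 with $a\ge1$, take $q=2$ and $J=\lfloor\log n/\{(1+a)\log\log n\}\rfloor$ in both theorems. Then $C^J\lambda^3=n^{o(1)}$, and the last term of the sum in $\mathcal E_J$ is the largest. Both $1/J!$ and $\lambda^J/\sqrt{nJ!}$ equal $n^{-1/(1+a)+o(1)}$. Case 1 of Theorem 2 supplies the other two exponents for every $a\ge0$.

For part 4, if $\lambda=n^{o(1)}$, let $J\to\infty$ slowly enough that $\mathcal E_J\to0$. If $p\ge n^{1+\epsilon}$ along a subsequence, with $\epsilon\le1/2$, apply Theorem 2 with $\lfloor n^{1+\epsilon}\rfloor$ blocks and $J=\lceil1/\epsilon\rceil$. The resulting bound is a positive constant. $\square$

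## S3 Proofs of Auxiliary Lemmas

### S3.1 Proof of Lemma 1

Take a Schwartz kernel whose Fourier transform equals one near zero and is supported in $[-1,1]$. Let $\phi_0$ be the convolution of $\phi$ with this kernel at bandwidth $\delta/c_0$, where $c_0$ is a small constant.

All moments of the kernel of positive order vanish, so the Hölder condition gives $|\phi_1|\le C\delta^s$. For a merely monotone link,
$$|\phi_1(x)|\le C\int(1+|x-x'|/\delta)^{-2}\,d\phi(x').$$
The Berry–Esseen theorem for the small blocks in (A3) shows that $S$ lies in any interval of length $\delta$ with probability $O(\delta)$. Hence $E_0\phi_1(S)^2\le C\delta$. This proves (a).

The measure $d\phi$ has bounded mass, which gives the representation in (b) with $|\omega|\le c_0/\delta$. At these frequencies each small block satisfies $|E_0e^{\mathrm i\omega S_j}|\le e^{-\omega^2\mathrm{Var}(S_j)/4}$. Removing $3\log n$ small blocks removes variance $o(1)$. This proves (b). Integrating $|\omega|^{r-1}e^{-c\omega^2}$ gives the upper bound in (c).

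For the lower bound in (c), note that
$$M^{-1}\le E_0\{S\phi(S)\}\le\int\min(1,|x|^{-1})\,d\phi(x).$$
So $d\phi$ puts mass at least $c$ on $[-C,C]$. Write $S_{-j}=S'+S''$, where $S'$ collects the small blocks and has variance $\sigma^2\asymp1$. On the support of $\nu$, the characteristic function of $S'$ is within $C\delta|\omega|^3e^{-c\omega^2}$ of $e^{-\sigma^2\omega^2/2}$. With $\varphi_\sigma$ the $N(0,\sigma^2)$ density, it follows that
$$F_j'(x)=E_0\int\varphi_\sigma(x'-x-S'')\,d\phi(x')+O(\delta).$$
Chebyshev's inequality for $S''$ completes the proof of (c).

Finally, $m-m^0=E_0\{X\phi_1(S)\}$, so Bessel's inequality and (a) give the first claim of (d). By (c), $\beta_j^\top m_j^0=\mathrm{Cov}\{S_j,F_j(S_j)\}\ge c|\beta_j|^2$. Taylor's formula gives the remaining claims. $\square$

### S3.2 Proof of Lemma 2

Hoeffding's inequality gives the bound on $\max_j|\bar D_j-m_j|$. The variable $\|\bar D-m\|^2$ has mean $O(p/n)$ and variance $O(p^2/n^3+p/n^2)$, so $\|\bar D\|\le C\lambda$ whp.

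We have $\delta^{1/2}+\sqrt{\log n/n}=o(\tau)$. By Lemma 1(d), the selected blocks therefore satisfy the stated bounds and include all the small blocks of (A3). Since $\tilde m'$ is independent of the selection,
$$v^\top\Sigma\beta=\sum_{j\text{ selected}}F_j'(0)\,|\Sigma_j\beta_j|^2+o_P(1)\asymp1.$$

For the last claim, fix the selection. Each of the at most $d^{r+1}$ entries of $T^1_{jrl}$ has the form $K[\tilde m',\dots,\tilde m']$. Here $K$ is a symmetric tensor of order $l$ that vanishes when two indices lie in the same block. Bessel's inequality gives $\|K\|_F^2\le C^l\,l!\,\delta^{2s}$.

Let $n'$ be the fold size. The entry is the average of $K[D^{(k_1)},\dots,D^{(k_l)}]$ over all $l$-tuples of pairs in the fold. Suppose a tuple has multiplicities $a_1,a_2,\dots$. Passing to $E_0$ costs a factor $C^l$. Under $E_0$, monomials with different sets of (pair, block) indices are orthogonal, and each set arises from at most $\prod_ia_i!$ orderings. Thus
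$$E\,K[D^{(k_1)},\dots,D^{(k_l)}]^2\le C^l\,\|K\|_F^2\prod_ia_i!.$$
The average of $\prod_ia_i!$ over all tuples is $n'(n'+1)\cdots(n'+l-1)/n'^l\le2^l$. Jensen's inequality finishes the proof. $\square$

### S3.3 Proof of Lemma 3

For smooth $F$ and $h=x-x'$, repeated integration by parts gives the Hermite–Obreshkov formula
$$\sum_{r=0}^Jb_rh^r\{(-1)^rF^{(r)}(x)-F^{(r)}(x')\}=\frac{(-1)^Jh^{2J+1}}{(2J)!}\int_0^1t^J(1-t)^JF^{(2J+1)}(x'+th)\,dt.$$
Take $F=F_j$, $x=\beta_j^\top X_j$ and $x'=\beta_j^\top X_j'$. Multiply by $D_j$ and apply $E_0$. By exchangeability of $X_j$ and $X_j'$, the left side becomes $2\{m_j^0-\Phi_j(\beta_j)\}$. By Lemma 1(c), the right side has norm at most $|\beta_j|C^J/J!$.

Next,
$$2^rr!\,b_r=\prod_{i<r}\frac{2J-2i}{2J-i}\in[1-r^2/J,\ 1].$$
Together with Lemma 1(c), this bounds the derivatives of $\Phi_j$ on any fixed ball. Summing the Taylor series of $F_j'$ also gives, on that ball,
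$$\nabla\Phi_j(x)=\tfrac12E_0\{D_jD_j^\top F_j'(S_j-x^\top D_j/2)\}+O(1/J).$$
The leading term dominates $c\Sigma_j$. $\square$

### S3.4 Proof of Lemma 4

Write $e^L-1=\sum c_{ab}t^az^b$. Then
$$G_{lk}=1\{l=k\}+\sum_{a=1}^l\frac{l!}{(l-a)!}\,c_{a,a+k-l}.$$
Let $L$ and $L'$ be two series as in the lemma. Both are bounded by one on the bidisc of radius $\varrho$. Cauchy's estimates at radii $1$ and $\varrho$ give
$$|c_{ab}-c_{ab}'|\le C\|L-L'\|_*\,\varrho^{-(a+b-3)_+}.$$
For $l\le2J=o(\varrho)$ and all $k\ge l$, it follows that
$$|G_{lk}-G_{lk}'|\le C\,l\,\|L-L'\|_*\,\varrho^{-(k-l-1)_+}.\tag{S3.1}$$
Taking $L'=0$ yields $|G_{lk}-1\{l=k\}|\le\tau^{1/2}\varrho^{l-k}$. After conjugation by $\mathrm{diag}(\varrho^l)$, a Neumann series gives the bound on $G^{-1}$.

Let $G^*=G(L_j)$, which obeys the same bounds by Lemma 5. Independence of the blocks and $v^\top\Sigma\beta=1$ give, for $|z|<\varrho$,
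$$E_0\{U_{j,l}\,e^{zS_{-j}}\}=E_0\{e^{zS_{-j}}\}\sum_{k\ge l}G^*_{lk}z^k.\tag{S3.2}$$
For $l\ge1$ we have $E_0U_{j,l}=0$. By Lemma 1(b),
$$\Xi_l(x):=E_0\{U_{j,l}\,\phi_0(x+S_{-j})\}=\int E_0\{U_{j,l}\,e^{\mathrm i\omega S_{-j}}\}\,e^{\mathrm i\omega x}\,\frac{\nu(\omega)}{\mathrm i\omega}\,d\omega.$$

We compare the first factor of this integrand with the series (S3.2), truncated at $k=2J$.

- For $|\omega|\le\varrho/2$, the difference is at most $C\varrho^{l-2J-1}|\omega|^{2J+1}e^{-c\omega^2}$.
- For larger $\omega$ in the support of $\nu$, expand $U_{j,l}$ and use $|E_0\{v_i^\top D_i\,e^{\mathrm i\omega S_i}\}|\le C|\omega||v_i||\beta_i|$. With Lemma 1(b), this bounds the exact factor by $(C\lambda|\omega|)^le^{-c\omega^2}$. The truncated series is at most $C|\omega|^{2J}e^{-c\omega^2}$. These frequencies therefore contribute at most $e^{-c\varrho^2}$.

Consequently
$$\Big|\Xi_l-\sum_{k\le2J}G^*_{lk}F_j^{(k)}\Big|\le(CJ)^J\varrho^{l-2J-1}.$$
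By (S3.1) and Lemma 1(c), replacing $G^*$ by $G$ changes the sum by at most $C^l\sqrt{l!}\,\|L-L_j\|_*$. Multiply by $(G^{-1})_{rl}$ and sum over $l$. Since $r\le J\le\log n$, the stated bound follows. $\square$

### S3.5 Proof of Lemma 5

Let $\ell_i$ be the $i$th logarithm in (2.1), so that
$$L_j^\theta=\sum_i(\ell_i-tz\,v_i^\top\Sigma_i\theta_i)-\ell_j.$$
The functions $\Lambda_i$ and their empirical versions are uniformly bounded and analytic on a fixed complex ball. For $|t|,|z|\le x\le\varrho$, Taylor's formula gives
$$\ell_i=tz\,v_i^\top\Sigma_i\theta_i+\tfrac12tz^2E_0\{(v_i^\top X_i)(\theta_i^\top X_i)^2\}+\rho_i(\theta_i),$$
with $\rho_i(0)=0$ and $|\nabla\rho_i(\theta_i)|\le Cx^4\tau|v_i||\theta_i|$. Also $|\nabla\ell_j|\le Cx^2\tau$. Summing over $i$ gives the norm bounds, and the first two terms of the second bound.

By Hoeffding's inequality and a net, the empirical cumulant generating functions are whp uniformly within $C\sqrt{\log n/n}$ of the $\Lambda_i$. Cauchy's estimate extends this to their first three derivatives on a smaller ball. Using them changes $\ell_i-tz\,v_i^\top\Sigma_i\theta_i$ by at most $Cx^3|v_i||\theta_i|^2\sqrt{\log n/n}$, and changes $\ell_j$ by at most $Cx^2\tau^2\sqrt{\log n/n}$. Summing gives the last term. $\square$

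### S3.6 Proof of Lemma 6

Fix $k\ge2$ and put $Z_i=E(\sigma_i\mid V,O_1,\dots,O_k)$. The information in $V$ and $k$ observations is $I_k=E(\sum_{i\le k}Z_i)^2$, which is nondecreasing in $k$.

Let $Z_1'$ be the conditional mean of $\sigma_1$ when $O_2$ is omitted, and define $Z_2'$ symmetrically. The score $\sigma_2$ has mean zero given $u$ and all the other observations. Hence $EZ_1'Z_2=EZ_1'\sigma_2=0$, and likewise $EZ_1Z_2'=0$.

Given $(u,V,O_3,\dots,O_k)$, the variables $Z_1'$ and $Z_2'$ are i.i.d. So $EZ_1'Z_2'\ge0$. Therefore
$$EZ_1Z_2\le E(Z_1-Z_1')(Z_2-Z_2')\le E(Z_1-Z_1')^2=w_k-w_{k-1}.$$
It follows that $I_k\le kw_k+k^2(w_k-w_{k-1})$.

The sequence $w_k$ is nondecreasing, so some $k\in(n,2n]$ satisfies $w_k-w_{k-1}\le w_{2n}/n$. For this $k$, we have $I_n\le I_k\le6n\,w_{2n}$. $\square$
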